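\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PSF}{\mathrm{PSF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A pair-counting proof of the coherence bound\\ under a per-channel readout budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that sample a two-dimensional Fourier transform can often read only a few entries from each row. Myers recently bounded the mutual coherence of such a sensor from below, by determining one column of its point spread function and then balancing the energy in the others. In this letter, we obtain the same bound in a single step, by counting the samples that share a row. The only tool is the sum of a geometric series. Our proof requires no entry of the point spread function, and it applies unchanged when each row holds at most, rather than exactly, the budgeted number of samples. We also use a sum over pairs of samples to verify the known patterns that attain the bound.
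\end{abstract}

\section{Introduction}
Compressed sensing (CS) reconstructs a sparse signal from a small set of linear measurements \cite{donoho}. Many of its guarantees improve as the mutual coherence $\mu$ of the CS matrix decreases \cite{benhaim}. The Welch bound \cite{welch} limits how small $\mu$ can be, and partial Fourier matrices indexed by difference sets reach this limit \cite{xia}. Radar and imaging hardware, however, may allow only $K$ readouts from each row of a $P\times Q$ Fourier grid. Patterns for $K=1$ were designed in \cite{kumari}. For general $K$, Myers \cite[Theorem~1]{myers} proved that
\begin{equation}\label{eq:myers}
\mu\geq\mu_{\mathrm{const},K}=\sqrt{\frac{Q-K}{KP(Q-1)}},
\end{equation}
and gave a family of patterns that achieve equality.

The closest work to ours is the proof in \cite{myers}, which is already short. It first shows, through a two-stage discrete Fourier transform (DFT), that the first column of the point spread function (PSF) is $(1,0,\ldots,0)^T$. It then obtains the total energy from Parseval's theorem, subtracts the share of that column, and bounds the remaining entries by $\mu$. One can also deduce \eqref{eq:myers} from the simplex bound for subspace packings \cite{conway}, in the form of \cite[Theorem~5.1]{fickus}, after splitting the CS matrix into $Q$ blocks of $P$ orthonormal columns. This orthonormality is again the statement about the first column of the PSF. Thus, each route combines a structural lemma, which is true only when all rows hold equally many samples, with a global energy computation.

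This letter removes the lemma and the energy balance built on it. As in the earlier arguments, we compare a maximum with a mean square, but we read that mean directly off the sampling pattern. We make the following contributions.
\begin{itemize}
\item We prove \eqref{eq:myers} from the observation that a sample shares its row with at most $K-1$ others. The same lines cover unequal and empty rows.
\item We verify the optimal patterns of \cite{myers} by a sum over pairs, without quoting the spectra of Zadoff-Chu sequences or of difference sets.
\end{itemize}
The underlying devices are classical. Expanding a squared character sum over pairs is standard for difference sets \cite{turyn,xia}, and averaging squared correlations with chosen weights on the shifts appears in Levenshtein's refinement of the Welch bound \cite{levenshtein}. We claim only their use to simplify the proof of \eqref{eq:myers}.

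\section{2D-Fourier CS with a limit on each row}
Let $P\geq1$, $Q\geq2$ and $1\leq K\leq Q$. We index rows by $\Z_P$ and columns by $\Z_Q$, starting from zero, and write $\omega_J=e^{-j2\pi/J}$. A subsampling pattern is a set $\Omega\subseteq\Z_P\times\Z_Q$ of $M\geq1$ samples. We call it \emph{feasible} if it has at most $K$ samples in every row, so that $M\leq PK$. The patterns in \cite{myers} are those with $M=PK$.

The sample $(p,q)\in\Omega$ measures the 2D-DFT coefficient
\begin{equation}
H(p,q)=\frac{1}{\sqrt{PQ}}\sum_{u\in\Z_P}\sum_{v\in\Z_Q}X(u,v)\,\omega_P^{up}\omega_Q^{vq}
\end{equation}
of a sparse matrix $\mathbf{X}$. After scaling to unit norm, the column of the CS matrix that multiplies $X(u,v)$ has the entries $\omega_P^{up}\omega_Q^{vq}/\sqrt{M}$, $(p,q)\in\Omega$. Two columns whose indices differ by $(u,v)$ therefore have the inner product
\begin{equation}\label{eq:psf}
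\PSF(u,v)=\frac1M\sum_{(p,q)\in\Omega}\omega_P^{up}\omega_Q^{vq},
\end{equation}
and the mutual coherence is $\mu=\max_{(u,v)\neq(0,0)}|\PSF(u,v)|$. For $M=PK$, these are the definitions in \cite{myers}.

We will use the geometric series
\begin{equation}\label{eq:geo}
\sum_{k=0}^{J-1}\omega_J^{kd}=0,\quad\text{i.e.,}\quad
\sum_{k=1}^{J-1}\omega_J^{kd}=-1,
\end{equation}
which holds whenever $d\not\equiv0\pmod J$.

\section{Mutual coherence lower bound\\ by counting pairs of samples}
The idea is to evaluate the PSF at a random point outside its first column. At such a point, samples from different rows are uncorrelated, so a sample can be cancelled on average only by the others in its own row. The budget limits their number.

\begin{theorem}[Coherence bound]\label{thm:bound}
Every feasible pattern satisfies
\begin{equation}\label{eq:bound}
\mu^2\geq\frac1M\left(1-\frac{K-1}{Q-1}\right)\geq\frac{Q-K}{KP(Q-1)}.
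\end{equation}
\end{theorem}
\begin{IEEEproof}
Draw $u\in\Z_P$ and $v\in\Z_Q\setminus\{0\}$ uniformly and independently. By \eqref{eq:geo}, two samples $(p,q)$ and $(p',q')$ give
\begin{equation*}
\E\big[\omega_P^{u(p-p')}\omega_Q^{v(q-q')}\big]=
\begin{cases}
1, & p=p',\ q=q',\\
-\frac{1}{Q-1}, & p=p',\ q\neq q',\\
0, & p\neq p'.
\end{cases}
\end{equation*}
By \eqref{eq:psf}, $\E|\PSF(u,v)|^2$ is the average of these values over all $M^2$ ordered pairs of samples. The first case occurs $M$ times and the second at most $M(K-1)$ times. Hence,
\begin{equation*}
\mu^2\geq\E|\PSF(u,v)|^2\geq\frac1M\left(1-\frac{K-1}{Q-1}\right),
\end{equation*}
and $M\leq PK$ gives the second inequality in \eqref{eq:bound}.
\end{IEEEproof}

This proves \eqref{eq:myers} for all dimensions and budgets. The lemma on the first column is not implicit in the proof, because it is false under our hypothesis. Indeed, $M\,\PSF(u,0)$ is the unnormalized DFT of the sequence of row counts, so it vanishes for all $u\neq0$ only if those counts are equal. To cover unequal rows, the argument in \cite{myers} would need a further energy computation for that column.

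The two consequences of \eqref{eq:myers} noted in \cite{myers} follow as they do there.

\begin{corollary}
For $P>1$ and $K<Q$, the bound \eqref{eq:myers} exceeds the Welch bound $\mu_{\mathrm{wb}}$ for a $PK\times PQ$ matrix. Indeed, $\mu_{\mathrm{wb}}^2=(Q-K)/(K(PQ-1))$, so that
\begin{equation}\label{eq:ratio}
\frac{\mu_{\mathrm{const},K}^2}{\mu_{\mathrm{wb}}^2}=1+\frac{P-1}{P(Q-1)}>1.
\end{equation}
\end{corollary}

\begin{corollary}
For $K<Q=P$, the ratio of the two bounds tends to one as $P\to\infty$, since \eqref{eq:ratio} then equals $1+1/P$.
\end{corollary}

\section{Constructions that meet the bound}
The proof of the bound is complete, and we now turn to its tightness. A cyclic $(Q,K,\lambda)$ difference set is a set $\mathcal{S}\subseteq\Z_Q$ of size $K$ such that each nonzero residue equals $s-t$ for exactly $\lambda$ pairs $(s,t)\in\mathcal{S}^2$. Counting these pairs gives $\lambda(Q-1)=K(K-1)$.

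The pattern of \cite{myers} places a copy of $\mathcal{S}$ in every row, displaced by the quadratic shifts of \cite{kumari}. In design theory, it is a product of a difference set and a relative difference set. Such products were studied by Ionin \cite{ionin}, and the associated partial Fourier matrices by King \cite{king}.

\begin{theorem}[Optimal patterns of \cite{myers}]\label{thm:tight}
Let $P=Q$ be an odd prime, let $\mathcal{S}$ be a cyclic $(Q,K,\lambda)$ difference set, and set $r[p]=p(p+1)/2$ in $\Z_P$. Then
\begin{equation}
\Omega=\{(p,\,s+r[p]):p\in\Z_P,\ s\in\mathcal{S}\}
\end{equation}
has $K$ samples in each row and satisfies $\mu=\mu_{\mathrm{const},K}$.
\end{theorem}
\begin{IEEEproof}
Each row is a translate of $\mathcal{S}$, so $M=PK$. Write $\omega=\omega_P$. For $u\neq0$, we have $\PSF(u,0)=\frac1P\sum_p\omega^{up}=0$. For $v\neq0$, pair the samples in row $p+a$ with those in row $p$. Since $r[p+a]-r[p]=r[a]+ap$,
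\begin{align*}
M^2|\PSF(u,v)|^2
&=\sum_{a\in\Z_P}\sum_{s,t\in\mathcal{S}}\omega^{ua+v(r[a]+s-t)}\sum_{p\in\Z_P}\omega^{vap}\\
&\overset{(i)}{=}P\sum_{s,t\in\mathcal{S}}\omega^{v(s-t)}
\overset{(ii)}{=}P(K-\lambda).
\end{align*}
Both steps use \eqref{eq:geo}. In $(i)$, only $a=0$ survives because $P$ is prime. In $(ii)$, the difference $s-t$ is zero $K$ times and takes each other value $\lambda$ times. Thus $\mu^2=(1-\lambda/K)/M$, which equals $\mu_{\mathrm{const},K}^2$ as $\lambda/K=(K-1)/(Q-1)$.
\end{IEEEproof}

In \cite{myers}, the range of this construction is summarized by the conditions that $P=Q$ is prime and that $Q-1$ divides $K(K-1)$. Theorem~\ref{thm:tight} makes explicit that the prime is odd and that the difference set exists. The last two examples below show that the summarized conditions alone do not suffice.

\section{Numerical Examples}
We first take $P=Q=11$ and $K=5$, the setting simulated in \cite{myers}. Theorem~\ref{thm:bound} gives $\mu^2\geq\frac1{55}(1-\frac4{10})=\frac3{275}$, compared with $\mu_{\mathrm{wb}}^2=\frac1{100}$. Theorem~\ref{thm:tight} attains this value with $\mathcal{S}=\{1,3,4,5,9\}$.

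Next, we consider unequal rows. Let $P=Q=4$, $K=2$ and
\begin{equation*}
\Omega=\{(0,0),(0,2),(1,0),(1,1),(3,1),(3,2)\}.
\end{equation*}
Every nonzero element of $\Z_4\times\Z_4$ is a difference of two samples in exactly two ways. Hence $|\PSF(u,v)|^2=(6-2)/36=1/9$ for all $(u,v)\neq(0,0)$. The first inequality in \eqref{eq:bound} reads $\mu^2\geq\frac16(1-\frac13)=\frac19$. It is therefore attained by a pattern whose PSF has no zero entry.

Finally, we give two cases in which $P=Q$ is prime and $Q-1$ divides $K(K-1)$, yet no pattern attains \eqref{eq:myers}. For $P=Q=2$ and $K=1$, every PSF entry lies in $\{0,\pm1\}$, whereas $\mu_{\mathrm{const},K}=1/\sqrt2$. For $P=Q=43$ and $K=7$, we use the classical self-conjugacy argument \cite{turyn}. Equality would force $M=301$ and give a sum $z$ of $43$rd roots of unity with $z\bar z=M^2\mu^2=258$. Work modulo $2$ in $\Z[\omega_{43}]$, where squaring is additive. As $2^7=128\equiv-1\pmod{43}$, we have $z^{128}\equiv\bar z$ and $\bar z^{128}\equiv z$. Then $z^{129}\equiv258\equiv0$, and so $z\equiv z^{128^2}\equiv0$. It follows that $z\bar z/4=129/2$ is an algebraic integer, which is false.

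\section{Conclusions}
We derived the coherence bound for 2D-Fourier CS under a per-channel readout budget by counting pairs of samples in a common row. The proof uses one geometric series and no structural information about the PSF. It also explains the form of the bound: uncorrelated samples would give a mean square of $1/M$, and each of the $K-1$ other samples in a row removes a fraction $1/(Q-1)$ of it. As a by-product, leaving part of the budget unused can never bring the coherence below the bound.

\begin{thebibliography}{99}
\bibitem{donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp. 1289--1306, 2006.

\bibitem{benhaim} Z.~Ben-Haim, Y.~C. Eldar, and M.~Elad, ``Coherence-based performance guarantees for estimating a sparse vector under random noise,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~10, pp. 5030--5043, 2010.

\bibitem{welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, pp. 397--399, 1974.

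\bibitem{xia} P.~Xia, S.~Zhou, and G.~B. Giannakis, ``Achieving the Welch bound with difference sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~5, pp. 1900--1907, 2005.

\bibitem{kumari} P.~Kumari, N.~J. Myers, and R.~W. Heath, ``Adaptive and fast combined waveform-beamforming design for mmWave automotive joint communication-radar,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~15, no.~4, pp. 996--1012, 2021.

\bibitem{myers} N.~J. Myers, ``Two-dimensional Fourier compressed sensing under a fixed readout budget per channel,'' arXiv:2607.03611, 2026.

\bibitem{conway} J.~H. Conway, R.~H. Hardin, and N.~J.~A. Sloane, ``Packing lines, planes, etc.: Packings in Grassmannian spaces,'' \emph{Experiment. Math.}, vol.~5, no.~2, pp. 139--159, 1996.

\bibitem{fickus} M.~Fickus, J.~Jasper, D.~G. Mixon, and C.~E. Watson, ``A brief introduction to equi-chordal and equi-isoclinic tight fusion frames,'' in \emph{Wavelets and Sparsity XVII}, Proc. SPIE, vol. 10394, 2017, arXiv:1708.08879.

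\bibitem{turyn} R.~J. Turyn, ``Character sums and difference sets,'' \emph{Pacific J. Math.}, vol.~15, no.~1, pp. 319--346, 1965.

\bibitem{levenshtein} V.~I. Levenshtein, ``New lower bounds on aperiodic crosscorrelation of binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~1, pp. 284--288, 1999.

\bibitem{ionin} Y.~J. Ionin, ``A technique for constructing divisible difference sets,'' \emph{J. Geom.}, vol.~67, pp. 164--172, 2000.

\bibitem{king} E.~J. King, ``New constructions and characterizations of flat and almost flat Grassmannian fusion frames,'' arXiv:1612.05784, 2016.
\end{thebibliography}

\end{document}
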